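# THE COST OF TUNING COUPLED GENERATORS WITH CONCAVE WIN PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generators are usually compared in order to choose a configuration. We study the cost of this choice over the unit ball in $d$ dimensions, given seeded black-box responses and a pairwise judge that may be nontransitive. We assume that the win probability is concave in the first configuration, and that same-seed responses at distance $t$ differ with probability at most $qt$. The goal is a configuration that no other beats by more than $\varepsilon$. We show that replaying a seed and testing responses for equality turns one judgment into an estimate of a full gradient. For $q\le1$ and $\varepsilon\le q/1000$, the optimal number of judgments with $K\ge3$ calls per seed is $\Theta(q^2d^2/(\min\{K,d\}\varepsilon^2))$. Methods limited to coupled pairs lose a factor of order $d$. For constant $q\le1$, one algorithm attains both $\widetilde O(d/\varepsilon^2)$ judgments and $\widetilde O(d^2/\varepsilon^2)$ generation calls, and both counts are optimal up to logarithms. This last algorithm may use exponential computation between calls.

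## 1 INTRODUCTION

A deployed generator has many adjustable settings, including decoding parameters, logit biases, and ensemble weights. Developers choose among them by generating responses and asking a judge which is better. Pairwise preferences can cycle, so a natural target is a configuration against which no alternative wins much more than half of the time (Dudík et al., 2015; Munos et al., 2024).

Shared seeds make nearby configurations return identical responses (Benz et al., 2026). Anonymous (2027) determined what this agreement saves in a single comparison. At mismatch probability $q$ and high precision, the costs are of order $q/\varepsilon^2$ generation calls and $q^2/\varepsilon^2$ judgments. We ask for the two costs of the entire search. A coupled pair probes only one direction in parameter space, and we show that searches built from pairs need a number of judgments quadratic in the dimension.

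The missing directions can be learned without the judge. After observing a mismatch, we replay the seed at nearby configurations and record which ones reproduce the first response. This indicates how to make that response more likely. One judgment then indicates whether doing so is desirable. An identity for majority votes makes the estimate exactly unbiased for the smoothed gradient, whatever the shapes of the regions on which the response is constant.

Our optimization results assume a concave win probability and a mismatch probability of at most $q$ times the distance between configurations. A gradient method finds an $\varepsilon$-unbeatable configuration with $O(\rho^2/\varepsilon^2)$ judgments. Here $\rho\in[q,q\sqrt d]$ bounds the mismatch rate under a Gaussian perturbation, and the dimension enters the judgment cost only through $\rho$. A Newton method uses $\widetilde O(q^2d/\varepsilon^2)$ judgments together with $\widetilde O((q+q^2)d^2/\varepsilon^2)$ generation calls.

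For $q\le1$ and $\varepsilon\le q/1000$, lower bounds match the judgment cost up to a constant. They also show that replays and judgments trade inversely, up to about $d$ replays per seed. The generation cost is matched up to logarithms when $q$ is constant; a gap remains for small $q$. The results are theoretical, and we do not claim that concavity holds for any particular language model.

## 2 REPLAYED COMPARISON

A seed $\omega$ consists of a random prompt $X$ and the generator's sampling randomness. A configuration $\theta\in\mathbb R^d$ returns a response $S(\theta,\omega)$ in a countable set, where $S$ is measurable. The comparator satisfies $h_X(a,b)\in[0,1]$ and $h_X(a,b)+h_X(b,a)=1$. For two seeds drawn independently at the same prompt, define

$$W(\theta,\theta')=\mathbb E\,h_X\big(S(\theta,\omega),S(\theta',\omega')\big).$$

An algorithm may draw prompts and seeds, and may reuse them. It cannot inspect the sampling randomness. Its costs are the number $G$ of evaluations of $S$ and the number $J$ of evaluations of $h$.

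Let $\mathbb B$ be the Euclidean unit ball. We use two assumptions.

**(A1)** $\mathbb P(S(\theta,\omega)\ne S(\theta',\omega))\le q\|\theta-\theta'\|$ for all $\theta,\theta'$.

**(A2)** $W(\cdot,\theta')$ is concave on $2\mathbb B$ for every $\theta'\in\mathbb B$.

Assumption (A1) makes $W$ $q$-Lipschitz in each argument. We also fix $\rho\in[q,q\sqrt d]$ such that, for $\xi\sim N(0,I)$,

$$\mathbb P\big(S(\theta,\omega)\ne S(\theta+\sigma\xi,\omega)\big)\le\rho\sigma\qquad\text{for all }\theta\text{ and }\sigma>0.\tag{1}$$

The value $\rho=q\sqrt d$ is always valid. Algorithms know $q$ and $\rho$.

We measure an output $\hat\theta\in\mathbb B$ by

$$\operatorname{Gap}(\hat\theta)=\max_{\theta\in\mathbb B}W(\theta,\hat\theta)-\tfrac12\ \ge 0.$$

Antisymmetry makes $W$ convex in its second argument on $\mathbb B\times\mathbb B$. The minimax theorem therefore gives a configuration $\theta^*$ with gap zero.

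**Fixed references.** Maximizing a concave win probability against a fixed model is a special case. Attach that model's response $y^\circ$ to the prompt, hidden from the generator, and use the comparator $\frac12+\frac12[h_X(a,y^\circ)-h_X(b,y^\circ)]$. The gap is then half the suboptimality, and each comparison costs two judgments.

**Where the dimension enters.** Suppose that a seed produces one response on each side of a hyperplane. A random perturbation that crosses the hyperplane has correlation about $d^{-1/2}$ with its normal. A finite difference therefore spends its judgment on a nearly irrelevant direction. Replays could locate the normal first. The difficulty is that a general seed may divide parameter space into many small or rough regions, with no normal at a usable scale.

### 2.1 THE REPLAY BLOCK

A block has a center $\mu$, a scale matrix $D$, a probe covariance $0\prec\Gamma\preceq I/2$, and a replay count $k$. All vectors $\xi$ below are independent standard Gaussians.

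1. Draw a fresh prompt, a seed $\omega$, and $u\sim N(0,I-\Gamma)$. Write $Y(\xi)=S(\mu+D(u+\Gamma^{1/2}\xi),\omega)$.
2. Generate $y=Y(\xi_0)$ and $y'=Y(\xi_0')$. Set $Z=\mathbf 1\{y\ne y'\}$. If $Z=0$, set all remaining quantities that need a call to zero and stop.
3. Replay the seed $k$ times and record $I_j=\mathbf 1\{Y(\xi_j)=y\}$.
4. Draw an independent seed $\omega'$ at the same prompt and obtain $f=\frac12-h_X(y,S(\mu,\omega'))$.

Step 4 compares across seeds, as in Anonymous (2027), so that the target remains $W$. Define

$$m=\frac1k\sum_{j=1}^kI_j\xi_j,\qquad b=\Gamma^{-1/2}m,\qquad \beta=1-2I_1,\qquad r=(I-\Gamma)^{-1}u.$$

The block returns

$$\hat g=Zf\,(6b+\beta r),\qquad \hat H=Zf\,\big[3(br^\top+rb^\top)+\beta\,(rr^\top-(I-\Gamma)^{-1})\big].\tag{2}$$

**Lemma 1** (Derivatives from one judgment). *Let $F(z)=\frac12-\mathbb E\,W(\mu+D(z+v),\mu)$, where $v\sim N(0,I)$. For every generator,*

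$$\mathbb E\hat g=\nabla F(0),\qquad \mathbb E\hat H=\nabla^2F(0).$$

*A block makes $2+(k+1)Z$ generation calls and $Z$ judgments. It uses each seed at most $k+2$ times.*

*Proof.* The costs follow from the description. Condition on both seeds. Let $\pi_a(u)=\mathbb P_\xi(Y(\xi)=a)$, and let $f_a$ be the value of $f$ when $y=a$. Since $u+\Gamma^{1/2}\xi$ is standard Gaussian, differentiating the density of $u$ shows that the conditional targets are

$$\sum_af_a\,\mathbb E[\pi_a r]\qquad\text{and}\qquad\sum_af_a\,\mathbb E[\pi_aR],\qquad R=rr^\top-(I-\Gamma)^{-1}.$$

The probability that $a$ wins a majority among three probes is $\psi(\pi_a)$, where $\psi(t)=3t^2-2t^3$. This polynomial satisfies

$$\psi'(t)=6t(1-t),\qquad t-\psi(t)=t(1-t)(1-2t).$$

Write $\pi_a=\psi(\pi_a)+[\pi_a-\psi(\pi_a)]$ and integrate the first term by parts. This gives

$$\begin{aligned}\mathbb E[\pi_ar]&=\mathbb E\big[\pi_a(1-\pi_a)\,\{6\nabla\pi_a+(1-2\pi_a)r\}\big],\\ \mathbb E[\pi_aR]&=\mathbb E\big[\pi_a(1-\pi_a)\,\{6\nabla\pi_a\,r^\top+(1-2\pi_a)R\}\big].\end{aligned}\tag{3}$$

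Given $u$, the event $\{y=a,Z=1\}$ has probability $\pi_a(1-\pi_a)$. On this event, $b$ has mean $\nabla\pi_a$ and $\beta$ has mean $1-2\pi_a$. Multiply (3) by $f_a$, sum over $a$, and symmetrize the second line. The sums converge absolutely because $\sum_a\pi_a=1$ and $\|\nabla\pi_a\|\le\|\Gamma^{-1/2}\|$. □

### 2.2 AGREEMENT AND GRADIENT VARIANCE

Take $D=\sigma I$ and $\Gamma=I/(2k)$, with $1\le k\le d$. Comparing each of the first two probes with the response at $\mu+\sigma u$ gives

$$\mathbb P(Z=1\mid u)\le p:=\rho\sigma\sqrt{2/k}.$$

Given the first two steps, $m$ averages $k$ independent vectors with mean of norm at most one and second moment at most $d$. Hence $b$ has conditional second moment at most $2k(1+d/k)\le4d$. Using $|f|\le1/2$ and $\mathbb E\|r\|^2\le2d$, we obtain

$$\mathbb E\|\hat g/\sigma\|^2\le V:=\frac{73\,dp}{\sigma^2},\qquad pV=\frac{146\,\rho^2d}{k}.\tag{4}$$

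With $k=d$, averaging blocks estimates the gradient of the smoothed win probability to root mean square Euclidean error $\varepsilon\le\rho$ with $O(\rho^2/\varepsilon^2)$ expected judgments. This holds at every smoothing radius and does not use concavity.

The rate $\rho$ can be independent of $d$. Consider token-level Gumbel sampling of at most $T$ tokens from a vocabulary $\mathcal V$, with logits affine in $\theta$ and slopes of norm at most $\lambda$. By the collision formula of Daliri et al. (2024, Theorem 3), a token changes with probability at most the range of the logit changes. Summing along the unperturbed response gives (A1) with $q=2T\lambda$, and (1) with rate $2T\lambda\sqrt{2\log|\mathcal V|}$.

## 3 TUNING AND RESOURCE COMPLEXITY

### 3.1 A GRADIENT METHOD

Run projected gradient descent on the estimates $\hat g/\sigma$, centering each block at the current iterate. Return the average iterate.

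**Theorem 2** (Judgment cost of tuning). *Assume (A1), (A2), and (1). Let $0<\varepsilon\le\min\{q,1\}$ and $1\le k\le d$. With at most $k+2$ calls per seed, the gradient method achieves $\mathbb E\operatorname{Gap}(\hat\theta)\le\varepsilon$ with*

$$\mathbb EJ=O\left(\frac{\rho^2d}{k\,\varepsilon^2}\right),\qquad \mathbb EG=O\left(\frac{\rho^2d}{\varepsilon^2}+\frac{q\rho\,d^{3/2}}{\sqrt k\,\varepsilon^3}\right).\tag{5}$$

*It performs $O(d)$ arithmetic operations per call.*

Appendix A gives the parameters and the proof. The $\varepsilon^{-3}$ term arises because small smoothing bias requires close probes, and close probes rarely disagree.

### 3.2 A NEWTON METHOD

The next result removes that term. The notation $\widetilde O$ hides powers of $\log(d(2+q)/\varepsilon)$.

**Theorem 3** (Joint cost of tuning). *Assume (A1) and (A2), and let $0<\varepsilon\le\min\{q,1\}$. There is an algorithm with at most $d+2$ calls per seed that achieves $\operatorname{Gap}(\hat\theta)\le\varepsilon$ with probability at least $9/10$, using*

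$$\mathbb EJ=\widetilde O\left(\frac{q^2d}{\varepsilon^2}\right),\qquad\mathbb EG=\widetilde O\left(\frac{(q+q^2)\,d^2}{\varepsilon^2}\right).\tag{6}$$

*Its computation between calls may be exponential in $d$.*

The algorithm uses $\hat H$ to shrink its exploration only along curved directions, following Lattimore & György (2023) and Fokkema et al. (2024). Two further steps are needed here. First, estimation error must be small for every possible opponent. We obtain this by directing the probe covariance toward opponents whose estimates have been noisiest. Second, the quadratic model is valid only inside an ellipsoid. The configuration $\theta^*$ never loses to an iterate, which keeps it near the ellipsoid's center. Concavity along rays from $\theta^*$ then controls the opponents outside. Appendix B contains the proof.

### 3.3 LOWER BOUNDS FOR GENERATION, JUDGMENT, AND REPLAY

**Theorem 4** (Joint lower bound). *Let $q\in(0,1]$ and $0<\varepsilon\le q/1000$. Suppose an adaptive algorithm makes at most $G$ generation calls, at most $K$ calls per seed, and at most $J$ judgments. Suppose it achieves gap at most $\varepsilon$ with probability at least $3/4$ on every instance that satisfies (A1) and (A2) and has a strict ranking of finitely many responses as its comparator. Then, for a universal $c>0$,*

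$$J\ge c\,\frac{q^2d^2}{\min\{K,d\}\,\varepsilon^2},\qquad G\ge c\,\frac{q^2d^2+qd}{\varepsilon^2}.\tag{7}$$

*If success is required only on those instances that also satisfy (1), then $J\ge c\rho^2/\varepsilon^2$.*

In the hard instances, each informative seed hides a hyperplane. Generation locates the hyperplane, while judgment reveals its better side. An unjudged seed carries no information about the optimum. A judged seed carries information at most proportional to its number of calls, capped at order $d$. Appendix C proves the theorem.

Markov's inequality converts the guarantees of Theorems 2 and 3 into hard budgets and success probability $3/4$, at a constant-factor cost. Thus, in the range of Theorem 4, the optimal judgment cost with unrestricted replay is $\Theta(\rho^2/\varepsilon^2)$.

## 4 COMPARING TUNING COSTS

Table 1: Costs under (A1) and (A2), for $q=1$, $\rho=\sqrt d$, and $\varepsilon\le1/1000$.

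| Method | Calls per seed | Judgments | Generation calls |
|---|---|---|---|
| Any method using pairs | $2$ | $\Omega(d^2/\varepsilon^2)$ | $\Omega(d^2/\varepsilon^2)$ |
| Gradient | $3\le K\le d+2$ | $\Theta(d^2/(K\varepsilon^2))$ | $O(d^2/\varepsilon^2+d^2/(\sqrt K\varepsilon^3))$ |
| Newton | $d+2$ | $\widetilde\Theta(d/\varepsilon^2)$ | $\widetilde\Theta(d^2/\varepsilon^2)$ |

**Coupled pairs.** The first row covers every adaptive search whose seeds are each shared by two configurations. This includes searches built from crossed comparisons. Pairs attain the optimal rates for one comparison, but they lose a factor of order $d$ in judgments for tuning.

**Resource prices.** Suppose a response costs $c_{\rm out}$ and a judgment costs $c_{\rm judge}$. In the setting of Table 1, the optimal total budget is

$$\widetilde\Theta\big((c_{\rm out}d^2+c_{\rm judge}d)/\varepsilon^2\big).$$

The same algorithm attains it at every price ratio.

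## 5 RELATED WORK

**Coupled evaluation.** Benz et al. (2026) evaluate language models under shared token randomness. Anonymous (2027) is the closest work, and we take from it the separate accounting of generation and judgment. Balachandran (2026) and Zhang et al. (2026) also use agreement to save labels when comparing given models. Our problem is to search a continuous family.

**Optimization from comparisons.** Yue & Joachims (2009) optimize by dueling against random perturbations. Chen et al. (2026) study first-order information from noisy comparison oracles. Wang et al. (2019) reduce gradient variance for linear rankers by projecting onto the features of examined documents, which requires access to those features. Policy gradients likewise require derivatives of the model's probabilities (Williams, 1992). The replay block uses only equality of responses.

**Common random numbers.** Two evaluations per seed give $O(d/\varepsilon^2)$ convex optimization when sample paths are Lipschitz (Duchi et al., 2015; Shamir, 2017). Discrete responses have discontinuous sample paths, and finite differences then generally converge more slowly (Dai, 2015). Smoothed perturbation analysis handles discontinuities by model-specific conditioning (Gong & Ho, 1987). Averaging labeled perturbations to find a boundary normal, as $m$ does, appears in decision-based attacks (Chen et al., 2020). Identity (3) removes the need for a regular boundary.

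**Bandit convex optimization.** With independent evaluations of a fixed objective, Newton methods need $\widetilde O(d^3/\varepsilon^2)$ values (Lattimore & György, 2023; Fokkema et al., 2024). A recent preprint lowers the dimension exponent to $2+1/\sqrt2$ (arXiv:2612.49284). Bakhtiari et al. (2026) obtain adversarial regret of order $d^{3/2}\sqrt n$, and Rajaraman & Han (2026) prove a lower bound of order $d^{4/3}\sqrt n$. Every value used by these methods would cost a judgment. From the Newton methods we borrow the quadratic update, the form of Lemma 5, and the comparison of the precision matrix with its conditional mean.

**Information bounds.** Appendix C uses the integration-by-parts argument behind fingerprinting bounds (Dwork et al., 2015). Its per-seed estimate parallels Fisher information bounds under communication constraints (Barnes et al., 2020).

## 6 CONCLUSION

Unjudged replays identify the direction in which a judgment should move a generator. Under concavity and a Lipschitz mismatch bound, they save a factor of order $d$ in judgments over any search based on pairs. For constant $q\le1$ and small $\varepsilon$, both resource costs are optimal up to logarithms. The exact generation cost for small $q$ remains open, as does a polynomial-time version of Theorem 3.

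## AI USE STATEMENT

An AI system developed the results and wrote this paper. No experiments were run, and the proofs have not been machine-checked.

## A GUARANTEE FOR THE GRADIENT METHOD

**Convex losses.** For an iterate $\mu_t\in\mathbb B$, define

$$\ell_t(x)=\min_{y\in2\mathbb B}\big\{\tfrac12-W(y,\mu_t)+q\|x-y\|\big\}.$$

This function is convex and $q$-Lipschitz on $\mathbb R^d$, and it equals $\frac12-W(\cdot,\mu_t)$ on $2\mathbb B$. In particular, $\ell_t(\mu_t)=0$ and

$$\big|\ell_t(x)-\tfrac12+W(x,\mu_t)\big|\le2q\,(\|x-\mu_t\|-1)_+.\tag{8}$$

For $\hat\theta=n^{-1}\sum_{t\le n}\mu_t$, convexity of $W$ in its second argument gives

$$\operatorname{Gap}(\hat\theta)\le\frac1n\max_{x\in\mathbb B}U_n(x),\qquad U_t(x)=\sum_{s\le t}\big[W(x,\mu_s)-\tfrac12\big].\tag{9}$$

Throughout, $\mathbb E_t$ conditions on the history before block $t$, and $v\sim N(0,I)$.

**Parameters.** Set $\sigma=\varepsilon/(14q\sqrt d)$ and $n=\lceil16V/\varepsilon^2\rceil$, with $V$ as in (4). Start at $\mu_1=0$. Let $\mu_{t+1}$ be the projection of $\mu_t-(nV)^{-1/2}\hat g_t/\sigma$ onto $\mathbb B$.

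**Bias.** Put $\bar g_t=\mathbb E_t\hat g_t/\sigma$ and $\ell_t^\sigma(x)=\mathbb E_v\ell_t(x+\sigma v)$. Since $\sigma\sqrt d\le1/2$ and $(a-\frac12)_+\le a_+^2/2$, the right side of (8) at $x=\mu_t+\sigma v$ is at most $q\sigma^2(\|v\|-\sqrt d)_+^2$. Gaussian concentration gives $\mathbb E(\|v\|-\sqrt d)_+^4\le8$. Every function $e$ satisfies $\|\mathbb E[v\,e(v)]\|^2\le\mathbb E\,e(v)^2$, so Lemma 1 yields

$$\|\bar g_t-\nabla\ell_t^\sigma(\mu_t)\|\le3q\sigma.$$

Also $\ell_t\le\ell_t^\sigma\le\ell_t+q\sigma\sqrt d$. By convexity, every $x\in\mathbb B$ satisfies

$$W(x,\mu_t)-\tfrac12=\ell_t(\mu_t)-\ell_t(x)\le\langle\bar g_t,\mu_t-x\rangle+7q\sigma\sqrt d.$$

**Accuracy and cost.** Telescoping $\|\mu_t-x\|^2$ and using (4) gives

$$\mathbb E\max_{x\in\mathbb B}\sum_t\langle\hat g_t/\sigma,\mu_t-x\rangle\le\sqrt{nV}.$$

Replacing $\hat g_t/\sigma$ by $\bar g_t$ adds at most $\mathbb E\|\sum_t(\hat g_t/\sigma-\bar g_t)\|\le\sqrt{nV}$. Hence (9) gives

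$$\mathbb E\operatorname{Gap}(\hat\theta)\le2\sqrt{V/n}+7q\sigma\sqrt d\le\varepsilon.$$

Finally, $\mathbb EJ\le np$ and $\mathbb EG\le2n+(k+1)np$. Since $V\ge\varepsilon^2$, we have $n=O(V/\varepsilon^2)$, and substitution gives (5). □

## B GUARANTEE FOR THE NEWTON METHOD

Put $\alpha=\varepsilon/q$. If $\alpha>d^{-1/2}$, apply Theorem 2 with accuracy $\varepsilon/10$, $k=d$, and $\rho=q\sqrt d$. Its costs satisfy (6), and Markov's inequality gives the success probability. We assume $\alpha\le d^{-1/2}$ from now on.

**Parameters.** For a sufficiently large universal constant $C_0$, set

$$L=C_0\log\frac{d(2+q)}\varepsilon,\qquad\kappa=\frac1{dL^3},\qquad\eta=\frac\alpha{dL^7},\qquad n=\left\lceil\frac1{\eta\kappa\varepsilon}\right\rceil.$$

Constants in $O(\cdot)$ do not depend on $C_0$. We call a quantity *negligible* if it is at most $e^{-L/2}$ times a fixed polynomial in $d,q,1/\varepsilon,L$. A sum of $n$ such quantities is negligible, and is at most $1/L$ for large $C_0$.

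**The algorithm.** Let $\mathcal N$ be an $e^{-L/2}$-net of $100\mathbb B$ such that $\mathcal I=\mathcal N\times\{0,1\}$ has at most $e^{dL}$ elements. Start with $\mu_1=0$ and $\Lambda_1=10^{-4}I$. For $i=(x,j)\in100\mathbb B\times\{0,1\}$, let $z_t(i)$ be the Euclidean projection of $\Lambda_t^{1/2}(x-j\mu_t)$ onto $\mathbb B$.

Round $t$ has three steps.

1. Form probability weights on $\mathcal I$ and a probe covariance:
$$w_t(i)\propto\exp\Big(\frac1{4dL^2}\sum_{s<t}e_s(i)\Big),\qquad\Gamma_t=\frac I{4d}+\frac14\sum_{i\in\mathcal I}w_t(i)\,z_t(i)z_t(i)^\top.$$
2. Run a block with center $\mu_t$, scale $D_t=\kappa\Lambda_t^{-1/2}$, covariance $\Gamma_t$, and $k=d$. Record
$$e_t(i)=Z_t\,\mathbf 1\{\|m_t\|\le L\}\,\langle b_t,z_t(i)\rangle^2.$$
3. Set $\Lambda_{t+1}=\Lambda_t+(\eta/L)\Lambda_t^{1/2}\hat H_t\Lambda_t^{1/2}$. Abort and return $0$ unless $\frac12\Lambda_1\preceq\Lambda_{t+1}\preceq2\alpha^{-2}I$. Otherwise, let $\mu_{t+1}$ be the projection of $\mu_t-\eta\Lambda_{t+1}^{-1}\Lambda_t^{1/2}\hat g_t$ onto $\mathbb B$ in the norm $\|\cdot\|_{\Lambda_{t+1}}$.

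Here $\|x\|_\Lambda^2=x^\top\Lambda x$. After $n$ rounds, return the average of $\mu_1,\dots,\mu_n$. All sums below run over executed rounds.

**Costs.** We have $I/(4d)\preceq\Gamma_t$ and $\operatorname{tr}\Gamma_t\le1/2$. The abort rule gives $\|D_t\|=O(\kappa)$. By (A1),

$$\mathbb E_tZ_t\le q\|D_t\|\sqrt{2\operatorname{tr}\Gamma_t}=O(q\kappa).$$

Thus $J=\sum_tZ_t$ has expectation $O(1/(\eta\alpha))=O(dL^7/\alpha^2)$. Also $n=O(qd^2L^{10}/\varepsilon^2)$ and $G\le2n+(d+1)J$. This proves (6). It remains to prove accuracy.

### B.1 A QUADRATIC MODEL

Let $\phi_t(v)=\ell_t(\mu_t+D_tv)$, and define

$$g_t=\mathbb E_v[\phi_t(v)v],\qquad H_t=\mathbb E_v[\phi_t(v)(vv^\top-I)].$$

The event $\|D_tv\|>1$ requires $\|v\|=\Omega(dL^3)$. By (8) and Lemma 1, the differences $\mathbb E_t\hat g_t-g_t$ and $\mathbb E_t\hat H_t-H_t$ are therefore negligible. Convexity and integration by parts give, for every $z$,

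$$0\le z^\top H_tz=\mathbb E_v[\langle\nabla\phi_t(v),z\rangle\langle v,z\rangle]\le q\,\|D_tz\|\,\|z\|.\tag{10}$$

**Lemma 5** (Local model). *Let $x\in\mathbb B$, and suppose $z=\Lambda_t^{1/2}(x-\mu_t)$ has norm at most one. Up to a negligible additive error,*

$$2\langle g_t,z\rangle+\frac1Lz^\top H_tz\le-2\kappa\big[W(x,\mu_t)-\tfrac12\big]+4\kappa\operatorname{tr}H_t.$$

*Proof.* Drop the index $t$ and put $w=z/\kappa$. By mollification, we may take $\phi$ smooth with bounded Hessian. The errors below depend only on its Lipschitz constant. Convexity gives

$$B(v):=\phi(w)-\phi(v)-\langle\nabla\phi(v),w-v\rangle\ge0.$$

The function $B$ grows at most linearly, and $1+\langle v,z\rangle/L$ is negative with probability at most $e^{-L^2/2}$. Hence $\mathbb E[B(v)(1+\langle v,z\rangle/L)]\ge0$ up to a negligible error.

Integration by parts and $\nabla^2\phi\succeq0$ give

$$\mathbb EB=\phi(w)-\mathbb E\phi-\langle g,w\rangle+\operatorname{tr}H,$$

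$$\mathbb E[B\langle v,z\rangle]=\kappa\,\mathbb E[w^\top\nabla^2\phi\,(v-w)]\le\frac\kappa2\mathbb E\big[\|v\|^2\operatorname{tr}\nabla^2\phi\big]-\frac\kappa2w^\top Hw.$$

With $\chi=(\|v\|^2-dL^2)_+$, the last expectation is at most

$$dL^2\operatorname{tr}H+\mathbb E[\chi\operatorname{tr}\nabla^2\phi]=dL^2\operatorname{tr}H+\mathbb E\langle\nabla\phi,\chi v-\nabla\chi\rangle.$$

The final term is negligible. Using $\mathbb E\phi\ge\phi(0)$ and $\kappa dL\le1$, we conclude, up to a negligible error, that

$$\langle g,w\rangle+\frac\kappa{2L}w^\top Hw\le\phi(w)-\phi(0)+2\operatorname{tr}H.$$

Remove the mollification, multiply by $2\kappa$, and use $\phi(w)-\phi(0)=\frac12-W(x,\mu)$. □

### B.2 UNIFORM CONTROL OF THE NOISE

**Lemma 6** (Concentration). *With probability at least $9/10$, we have $\eta^2\sum_s\|\hat g_s\|^2=O(1/L)$ and, for every $t$ and every $i\in100\mathbb B\times\{0,1\}$,*

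$$\eta\Big|\sum_{s\le t}\langle\hat g_s-g_s,z_s(i)\rangle\Big|+\eta\Big|\sum_{s\le t}z_s(i)^\top(\hat H_s-H_s)z_s(i)\Big|=O(1/L).$$

*Proof.* **Typical sizes.** By Markov's inequality, with probability at least $19/20$,

$$\eta^2J=O\big(1/(dL^7)\big).\tag{11}$$

The vector $m_t$ has norm at most $d^{-1/2}$ times the operator norm of the Gaussian matrix $(\xi_1,\dots,\xi_d)$. That operator norm exceeds $2\sqrt d+a$ with probability at most $e^{-a^2/2}$. The covariance of $r_t$ is at most $2I$. Hence, except with negligible probability,

$$\|m_t\|\le L,\qquad\|b_t\|\le2L\sqrt d,\qquad\|r_t\|\le L\sqrt d\qquad\text{for all }t.\tag{12}$$

Under (12), $\|\hat g_t\|^2=O(Z_tdL^2)$. Together with (11), this proves the first claim.

**Directional variance.** We have $0\le e_t(i)\le4dL^2$. The choice of $\Gamma_t$ gives

$$\sum_iw_t(i)\langle b_t,z_t(i)\rangle^2\le4\,b_t^\top\Gamma_tb_t=4\|m_t\|^2,$$

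so $\sum_iw_t(i)e_t(i)\le4L^2Z_t$. Apply $e^a\le1+2a$ for $a\in[0,1]$ to the sum of unnormalized weights, as in Freund & Schapire (1997). This gives

$$\max_{i\in\mathcal I}\sum_te_t(i)\le4dL^2\log|\mathcal I|+8L^2J.$$

Under (11), and because $\alpha^2\le1/d$,

$$\eta^2\max_{i\in\mathcal I}\sum_te_t(i)=O\big(1/(dL^5)\big).\tag{13}$$

**Bounded increments.** Fix $i\in\mathcal I$ and write $z_t=z_t(i)$. Let $F_t$ be either $\eta\langle\hat g_t,z_t\rangle$ or $\eta z_t^\top\hat H_tz_t$. Given the past, $\zeta_t=\langle r_t,z_t\rangle$ is centered Gaussian with variance at most two. By (2),

$$|F_t|\le3\eta Z_t(1+|\zeta_t|)\big(1+|\zeta_t|+|\langle b_t,z_t\rangle|\big).$$

Set $F_t'=F_t\mathbf 1\{\|m_t\|\le L,\ |\zeta_t|\le L\}$ and $\vartheta=dL^2$. Then $|\vartheta F_t'|\le24\alpha\sqrt d/L^3\le1/2$. Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$, both processes

$$\exp\Big(\pm\vartheta\sum_{s\le t}(F_s'-\mathbb E_sF_s')-\vartheta^2\sum_{s\le t}F_s'^2\Big)$$

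are supermartingales. Apply Ville's inequality and a union bound. With probability at least $1-4e^{-dL}$, for all $t$, all $i\in\mathcal I$, and both choices of $F$,

$$\Big|\sum_{s\le t}(F_s'-\mathbb E_sF_s')\Big|\le\vartheta\sum_sF_s'^2+\frac{2dL}\vartheta.$$

Bounds (11) and (13) give $\sum_sF_s'^2=O(1/(dL^3))$. The right side is therefore $O(1/L)$.

**Removing the truncation.** Cauchy–Schwarz and the Gaussian tails show that $\mathbb E_t|F_t-F_t'|$ is negligible. Under (12),

$$|F_t-F_t'|\le O(\eta\sqrt d)\,\zeta_t^2\mathbf 1\{|\zeta_t|>L\}.$$

Moreover,

$$\mathbb E_t\exp\big(\zeta_t^2\mathbf 1\{|\zeta_t|>L\}/8\big)\le1+2e^{-L^2/16}\le1+1/n.$$

Thus, with probability at least $1-e^{1-dL}$, every $i\in\mathcal I$ satisfies $\sum_t\zeta_t^2\mathbf 1\{|\zeta_t|>L\}\le16dL$. It follows that $\sum_t|F_t-F_t'|=O(\eta d^{3/2}L)=O(L^{-6})$.

Replacing the conditional means by $g_t$ and $H_t$ has negligible effect, so the claim holds on $\mathcal I$. The map $x\mapsto z_t(x,j)$ is $(\sqrt2/\alpha)$-Lipschitz. Under (12), all of $\hat g_t,\hat H_t,g_t,H_t$ are polynomially bounded. Passing from the net to $100\mathbb B$ therefore adds only a negligible error. The failure probabilities sum to less than $1/10$. □

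### B.3 ACCURACY

We work on the event of Lemma 6.

**The algorithm does not abort.** Define

$$\Delta_t=(\eta/L)\Lambda_t^{1/2}H_t\Lambda_t^{1/2}\succeq0,\qquad\bar\Lambda_t=\Lambda_1+\sum_{s<t}\Delta_s.$$

We claim that, for all $t\le n+1$,

$$\tfrac12\bar\Lambda_t\preceq\Lambda_t\preceq2\bar\Lambda_t,\qquad\bar\Lambda_t\preceq\alpha^{-2}I.\tag{14}$$

Suppose this holds through time $t$. Take $y$ with $\|y\|_{\bar\Lambda_{t+1}}^2=1/2$. Then $\|y\|\le100$, and $\|y\|_{\Lambda_s}\le1$ for all $s\le t$. Hence $z_s(y,0)=\Lambda_s^{1/2}y$, and Lemma 6 gives $|y^\top(\Lambda_{t+1}-\bar\Lambda_{t+1})y|\le1/4$. This proves the first part at time $t+1$.

Next, (10) gives $\|\Delta_s\|\le\sqrt2\,\eta q\kappa/(L\alpha)$. Since $n\eta\kappa\le2/\varepsilon$,

$$\|\bar\Lambda_{t+1}\|\le10^{-4}+\frac3{L\alpha^2}\le\alpha^{-2}.$$

The induction is complete, and (14) rules out an abort.

**Total curvature.** By (10) and (14), $\Delta_t\preceq\frac12\Lambda_t\preceq\bar\Lambda_t$. Using $a\le2\log(1+a)$ on $[0,1]$, we obtain

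$$\frac\eta L\sum_t\operatorname{tr}H_t\le2\sum_t\operatorname{tr}(\bar\Lambda_t^{-1}\Delta_t)\le4\log\frac{\det\bar\Lambda_{n+1}}{\det\Lambda_1}\le dL.$$

Consequently $\eta\kappa\sum_t\operatorname{tr}H_t\le1/L$.

**Nearby opponents.** For $x\in\mathbb B$, let $\Phi_t(x)=\|x-\mu_t\|_{\Lambda_t}^2$ and $z=\Lambda_t^{1/2}(x-\mu_t)$. Projection does not increase the distance to $x$, and (14) gives $\Lambda_{t+1}\succeq\Lambda_t/4$. Expanding the update yields

$$\Phi_{t+1}(x)\le\Phi_t(x)+2\eta\langle\hat g_t,z\rangle+\frac\eta Lz^\top\hat H_tz+4\eta^2\|\hat g_t\|^2.$$

Suppose $\Phi_s(x)\le1$ for all $s\le t$. Sum this inequality and apply Lemma 5, Lemma 6, and the curvature bound. We get

$$\Phi_{t+1}(x)+2\eta\kappa\,U_t(x)\le10^{-4}+O(1/L)\le10^{-3}.\tag{15}$$

Since $\theta^*$ has gap zero, $U_t(\theta^*)\ge0$. Induction in (15) gives $\Phi_t(\theta^*)\le10^{-3}$ for all $t\le n+1$.

**All opponents.** Let

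$$\mathcal E=\{x\in\mathbb B:\|x-\theta^*\|_{\bar\Lambda_{n+1}}\le1/2\}.$$

For $x\in\mathcal E$, monotonicity of $\bar\Lambda_t$ and (14) give $\sqrt{\Phi_t(x)}\le2^{-1/2}+10^{-3/2}<1$ at all times. Thus (15) applies, and $U_n(x)\le1/(\eta\kappa)\le n\varepsilon$.

If $x\in\mathcal E$ and $\|x-\theta^*\|_{\bar\Lambda_{n+1}}=1/2$, then $\sqrt{\Phi_{n+1}(x)}\ge8^{-1/2}-10^{-3/2}>0.3$. In this case (15) gives $U_n(x)<0$. For any $x\in\mathbb B\setminus\mathcal E$, the segment from $\theta^*$ to $x$ contains such a point. Because $U_n$ is concave and $U_n(\theta^*)\ge0$, it follows that $U_n(x)<0$.

Therefore $\max_{\mathbb B}U_n\le n\varepsilon$, and (9) proves Theorem 3. □

## C JOINT LOWER BOUND UNDER A STRICT RANKING

**The instances.** There is one prompt. The responses are a default $y_0$ and the pairs $(j,\pm1)$ for $j\le M$, where $M=20G(G+2J)+1$. A hidden table $\tau\in\{\pm1\}^M$ marks $(j,\tau_j)$ as good and $(j,-\tau_j)$ as bad. Good responses rank above $y_0$, and bad responses rank below it. Each class is ordered by $j$.

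For a hidden vector $\nu\in\mathbb B$ and a configuration $\theta\in2\mathbb B$, put

$$\tilde\nu=(\nu,0,-1),\qquad\tilde\theta=\big(\theta,\sqrt{9-\|\theta\|^2},3\big).$$

Other configurations are first projected onto $2\mathbb B$.

With probability $1-q$, a seed returns $y_0$ at every configuration. Otherwise it is *informative*. It then contains a uniform index $j$ and, independently, a vector $N\sim N(0,I_{d+2})$ with a label $s\in\{\pm1\}$ drawn from

$$\mathbb P_\nu(s\mid N)=\tfrac14+\tfrac12\Psi(s\langle\tilde\nu,N\rangle).$$

Here $\Psi$ is the standard normal distribution function. The seed's response is

$$\big(j,\ \tau_j\,s\operatorname{sign}\langle\tilde\theta,N\rangle\big).$$

On an informative seed, two configurations disagree with probability $\angle(\tilde\theta,\tilde\theta')/\pi$. This is at most $\|\tilde\theta-\tilde\theta'\|/(2\sqrt{18})\le\|\theta-\theta'\|$, so (A1) holds.

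Two centered jointly Gaussian variables with correlation $c$ share a sign with probability $\frac12+\frac1\pi\arcsin c$. An informative seed therefore gives a good response with probability

$$a(\theta)=\frac12+\frac1{2\pi}\arcsin\frac{\langle\nu,\theta\rangle-3}{\sqrt{18(2+\|\nu\|^2)}}.$$

On $2\mathbb B$ the argument lies in $[-5/6,0]$, where arcsine is concave. Comparisons within a class average to one half. Counting comparisons between the three classes gives

$$W(\theta,\theta')=\tfrac12+q(1-q/2)\,[a(\theta)-a(\theta')].$$

Thus (A2) holds. Since arcsine has derivative at least one and $4\pi\sqrt{54}<100$,

$$\operatorname{Gap}(\hat\theta)\ge\frac q{100}\big(\|\nu\|-\langle\nu,\hat\theta\rangle\big).\tag{16}$$

**Reduction to a decision tree.** Draw $\tau$ uniformly, and number the seeds by first use. Halt with output $0$ if a new informative seed has an index that already appeared in another seed or in a judgment. This has probability at most $G(G+2J)/M\le1/20$. The modified algorithm thus succeeds with probability at least $0.7$ for each $\nu$.

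Until it halts, each new sign $\tau_js$ is uniform and independent of $(N,s)$ and of the past. Condition on these signs, on which seeds are informative, and on their indices. Also condition on the algorithm's randomness and on table entries that are judged without belonging to a used seed. Together these variables are independent of $\nu$ and of the pairs $(N_i,s_i)$.

The algorithm is now simulated by a finite deterministic decision tree on the independent pairs $(N_i,s_i)$. A generation call reveals at most one sign $\operatorname{sign}\langle\tilde\theta,N_i\rangle$. A judgment is determined by at most two labels, which we reveal.

**Information in one seed.** A leaf specifies, for each seed, a cone $\mathcal K_i$ containing $N_i$ and possibly the label $s_i$. Its probability is the product of the probabilities of these per-seed events. The score of the leaf, meaning the gradient in $\nu$ of its log probability, is therefore a sum $\mathcal S=\sum_i\mathcal S_i$.

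Along the tree, $\mathcal S_i$ is the conditional expectation of $\nabla_\nu\log\mathbb P_\nu(s_i\mid N_i)$. It is a martingale that starts at zero and changes only when seed $i$ is queried. These martingales are orthogonal, so

$$\mathbb E\|\mathcal S\|^2=\sum_i\mathbb E\|\mathcal S_i\|^2.$$

If $s_i$ is not revealed, then $\mathcal S_i=0$, because the law of $N_i$ does not depend on $\nu$. If it is revealed, then $\mathbb P_\nu(s_i\mid N_i\in\mathcal K_i)\ge1/4$ gives

$$\|\mathcal S_i\|\le2\,\big\|\mathbb E[\Psi'(\langle\tilde\nu,N\rangle)\,N\mid N\in\mathcal K_i]\big\|.$$

Let $P$ project onto the span of the vectors $\tilde\theta$ queried on this seed, and let $k_i\ge1$ be the rank of $P$. Membership in $\mathcal K_i$ depends only on the direction of $PN$. Given membership, $\|PN\|^2$ therefore still has mean $k_i$, and $(I-P)N$ is still standard Gaussian on its subspace. Since $0\le\Psi'\le(2\pi)^{-1/2}$, the two orthogonal components of the expectation have squared norms at most $k_i/(2\pi)$ and $1/(2\pi)$. Thus $\|\mathcal S_i\|^2\le2k_i$.

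The ranks sum to at most $G$, and each is at most $\min\{K,d+2\}$. At most $2J$ labels are revealed. The expected number of informative seeds used is at most $qG$. Averaging over the conditioned variables gives

$$\mathbb E\|\mathcal S\|^2\le2\min\big\{G,\ \ 2J\min\{K,d+2\},\ \ qG(d+2)\big\}.\tag{17}$$

**Information required for accuracy.** Let $R=1000\varepsilon/q\le1$, and draw $\nu$ uniformly from $[-R/\sqrt d,R/\sqrt d]^d$. Then $\mathbb E\|\nu\|\ge\mathbb E\|\nu\|_1/\sqrt d=R/2$.

By (16), success implies $\langle\nu,\hat\theta\rangle\ge\|\nu\|-R/10$. On failure, the inner product is at least $-\|\nu\|$. Hence

$$\mathbb E\langle\nu,\hat\theta\rangle\ge0.4\,\mathbb E\|\nu\|-R/10\ge R/10.$$

Write $\mathcal S^{(l)}$ for coordinate $l$ of the score. Then $\partial_{\nu_l}\mathbb E_\nu\hat\theta_l=\mathbb E_\nu[\hat\theta_l\mathcal S^{(l)}]$. Integration by parts in each coordinate of $\nu$ gives

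$$\mathbb E\langle\nu,\hat\theta\rangle=\sum_{l=1}^d\mathbb E\left[\frac{R^2/d-\nu_l^2}2\,\hat\theta_l\,\mathcal S^{(l)}\right]\le\frac{R^2}{2d}\sqrt{\mathbb E\|\mathcal S\|^2}.$$

Consequently $\mathbb E\|\mathcal S\|^2\ge d^2/(25R^2)$. Comparing this with each term of (17) proves (7).

**Dependence on $\rho$.** Use the same construction on the first $d'=\lfloor\rho^2/q^2\rfloor$ coordinates, and let the generator ignore the others. It satisfies (1) because $q\sqrt{d'}\le\rho$. The judgment bound in dimension $d'$ gives $J\ge cq^2d'/\varepsilon^2\ge c\rho^2/(2\varepsilon^2)$. Halving $c$ completes the proof of Theorem 4. □
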